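\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ba}{\bm{\alpha}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\prox}{\mathtt{prox}}

\begin{document}
\title{A One-Step Convergence Proof for Deep Optimization\\ in Compressive Sensing MRI}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compressive Sensing MRI (CS-MRI) recovers an image from a fraction of its Fourier data by minimizing a nonconvex and nonsmooth energy. Liu, Zhang, Cheng, Fan and Luo placed a neural network inside a proximal solver for this energy, and their main theorem states that the iterates converge to a critical point. The usual proofs of such theorems confine the iterates to a region where the Kurdyka--{\L}ojasiewicz inequality holds, sum a recursion to bound the length of the trajectory, and apply the Cauchy criterion. In this work, we replace these stages by one observation: a tent function centered at a cluster point, plus a function of the energy gap, is eventually nonincreasing. Convergence follows immediately. The argument avoids a gap in the original proof, and no abstract convergence theorem is invoked. We also settle two ambiguities in the original hypotheses.
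\end{abstract}

\section{Introduction}
An MRI scan can be shortened by measuring only part of k-space. The missing information is then supplied by the sparsity of the image in a wavelet basis $\mathbf{A}$. With $\mathbf{F}$ the Fourier transform, $\mathbf{P}$ the sampling operator and $\by\in\mathbb{C}^M$ the data, the coefficients $\ba\in\mathbb{R}^N$ are estimated by minimizing
\begin{equation}\label{eq:model}
\Phi(\ba)=f(\ba)+g(\ba),\qquad
f(\ba)=\tfrac12\|\mathbf{PFA}\ba-\by\|^2,\qquad
g(\ba)=\lambda\Big(\sum_{i}|\alpha_i|^p\Big)^{q},
\end{equation}
where $\lambda>0$ and $0<p<1$. The choice $q=1/p$ gives the penalty $\lambda\|\ba\|_p$. The same symbol often stands for the separable penalty $q=1$, so we treat both values.

Liu et al.~\cite{liu2019} minimize $\Phi$ by letting a network propose an update, testing the proposal, and taking a proximal gradient step. Their Theorem~1 asserts that the proximal gradient displacements are square summable and that the whole sequence converges to a critical point. Our aim is a short and complete proof of this theorem.

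\subsection{Related Works}
The proof in \cite{liu2019} uses the Kurdyka--{\L}ojasiewicz (K{\L}) inequality to bound the total length of the proximal gradient steps, and treats the network steps separately. For the latter, its final summation uses the descent estimate with the first power of the step length, although only the square was obtained. That part of the proof is therefore incomplete. The theorem is restated in \cite{liu2019b}, and a closely related scheme is studied in \cite{fima}.

The shortest earlier route we know is to merge the two steps and follow Attouch, Bolte and Svaiter~\cite{abs}. One derives a recursion linking two consecutive step lengths, shows by induction on its partial sums that the iterates remain in a K{\L} neighborhood, deduces finite length, and applies the Cauchy criterion. Bolte, Sabach and Teboulle~\cite{bst} avoid the induction by studying the set of all cluster points and making the K{\L} inequality uniform on it. Later frameworks \cite{fgp,ochs} build on these two patterns, and recent work still relies on them \cite{brito,tao}.

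Another line of work bounds each step by the drop of a function of the energy. See Absil, Mahony and Andrews~\cite{ama} for smooth descent methods and B\'arta~\cite{barta} for evolution equations. The closest precedent for our argument is due to Merlet and Pierre~\cite{mp}. They obtain such a bound for the backward Euler scheme by asking whether the energy gap shrinks by a fixed factor, and then conclude by confinement and summation. Our Proposition~\ref{prop:step} adapts their case distinction. Measuring a step by the square root of the energy drop is also a known device; see, e.g., \cite{qian}. The tent function is the ingredient that we have not seen elsewhere.

\subsection{Contributions}
The only non-elementary fact we use is the K{\L} property of $\Phi$, which is also a standing premise of \cite{liu2019}. The results are the following.
\begin{itemize}
\item We prove the theorem by exhibiting one monotone scalar sequence (Theorem~\ref{thm:main}). The proof needs no two-step recursion, confinement induction, uniformization lemma, length estimate or Cauchy criterion. Finite length and an error bound follow afterwards.
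\item The descent margins $C^k$ are stated in \cite{liu2019} to be positive, while the proof there needs $\min_k C^k>0$. A separate argument shows that positivity alone is enough (Theorem~\ref{thm:margin}), so both readings are covered.
\item The acceptance test is printed in \cite{liu2019} in two different forms. We use the one on which the analysis there is based, and show by example that the theorem is false for the other.
\end{itemize}

\section{The Paradigm for CS-MRI}
We recall the modules of \cite{liu2019}. Let $L_f>0$ be a Lipschitz constant of $\nabla f$, and let $\rho,\eta_1,\eta_2,\varepsilon^k$ be positive parameters. The set
$\prox_{\eta g}(\bz)=\arg\min_{\bx}\{\eta g(\bx)+\frac12\|\bx-\bz\|^2\}$
is nonempty, and any of its elements may be selected.

\medskip\noindent\textbf{Fidelity and Data-driven Modules:}
The minimizer $\mathbf{u}^{k+1}$ of $f+\frac{\rho}{2}\|\cdot-\ba^k\|^2$ is passed to a network, which returns $\bv^{k+1}$. We assume nothing about the network, so $\bv^{k+1}$ may be any vector.

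\medskip\noindent\textbf{Optimal Condition Module:}
The network output is turned into a candidate
\begin{equation}\label{eq:beta}
\bbeta^{k+1}\in\prox_{\eta_1g}\Big(\bv^{k+1}-\eta_1\big(\nabla f(\bv^{k+1})+\rho(\bv^{k+1}-\ba^k)\big)\Big),
\end{equation}
which is accepted when\footnote{This is the test in Proposition~1 of \cite{liu2019} and in its proof. Eq.~(8) of that paper has $\|\bv^{k+1}-\bbeta^{k+1}\|$ on the left instead; see Section~\ref{sec:test}.}
\begin{equation}\label{eq:test}
\|\bv^{k+1}-\ba^k\|\le\varepsilon^k\|\bbeta^{k+1}-\ba^k\|.
\end{equation}
We put $\bw^{k+1}=\bbeta^{k+1}$ on acceptance and $\bw^{k+1}=\ba^k$ on rejection.

\medskip\noindent\textbf{Prior Module:}
A proximal gradient step completes the iteration:
\begin{equation}\label{eq:prior}
\ba^{k+1}\in\prox_{\eta_2g}\big(\bw^{k+1}-\eta_2\nabla f(\bw^{k+1})\big).
\end{equation}

\begin{algorithm}[ht]
\caption{The iteration of Liu et al.}\label{alg}
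\begin{algorithmic}[1]
\REQUIRE Any starting point $\ba^0$.
\FOR{$k=0,1,2,\dots$}
\STATE Obtain $\bv^{k+1}$ from the fidelity and data-driven modules.
\STATE Compute $\bbeta^{k+1}$ by Eq.~\eqref{eq:beta} and select $\bw^{k+1}$ by Eq.~\eqref{eq:test}.
\STATE Compute $\ba^{k+1}$ by Eq.~\eqref{eq:prior}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Investigations}
This section uses three properties of the model:\footnote{Definitions and all proofs are in Section~\ref{sec:proofs}.}

(1) $\nabla f$ is $L_f$-Lipschitz;

(2) $\Phi$ is continuous, nonnegative and coercive;

(3) $\Phi$ has the K{\L} property.

\noindent Throughout, the sequences come from Alg.~\ref{alg}, and the parameters obey the conditions of \cite{liu2019}:
\begin{equation}\label{eq:param}
c:=\frac{1}{2\eta_2}-\frac{L_f}{2}>0,\qquad
C^k:=\frac{1}{2\eta_1}-\frac{L_f}{2}-\Big(L_f+\Big|\rho-\frac1{\eta_1}\Big|\Big)\varepsilon^k>0.
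\end{equation}
The first proposition is the usual proximal estimate, applied to both steps at once.

\begin{proposition}\label{prop:descent}
For every $k$,
\begin{equation}\label{eq:descent}
C^k\|\bw^{k+1}-\ba^k\|^2+c\|\ba^{k+1}-\bw^{k+1}\|^2\le\Phi(\ba^k)-\Phi(\ba^{k+1})=:s_k^2,
\end{equation}
where $s_k\ge0$. Moreover, $\Phi$ has a Fr\'echet subgradient $\bxi^{k+1}$ at $\ba^{k+1}$ with $\|\bxi^{k+1}\|\le bs_k$, where $b=(L_f+1/\eta_2)/\sqrt c$.
\end{proposition}

The energy is thus nonincreasing, and by coercivity $\{\ba^k\}$ is bounded. Fix one cluster point $\ba^*$ and write $r_k=\Phi(\ba^k)-\Phi(\ba^*)$.

\begin{proposition}\label{prop:step}
We have $r_k\downarrow0$, and $\ba^*$ is a critical point. There are $R>0$ and a continuous increasing function $H$ on some interval $[0,\delta)$, with $H(0)=0$, such that for all large $k$,
\begin{equation}\label{eq:step}
\|\ba^{k+1}-\ba^*\|<R\quad\Longrightarrow\quad s_k\le H(r_k)-H(r_{k+1}).
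\end{equation}
\end{proposition}

\begin{remark}
Eq.~\eqref{eq:step} controls every step that \emph{ends} in the ball of radius $R$, wherever it starts. These are the only steps that can raise the tent function
\[
T(\ba)=\max\{0,\;R-\|\ba-\ba^*\|\}.
\]
Every rise of $T$ is therefore offset by a fall of a multiple of $H(r_k)$. This is why we never need to show beforehand that the iterates stay in the ball.
\end{remark}

\begin{theorem}[Theorem~1 of \cite{liu2019}]\label{thm:main}
Let $C:=\inf_kC^k$ be positive, as in the proof given in \cite{liu2019}. Then:
\begin{itemize}
\item $\sum_{k}\|\ba^{k+1}-\bw^{k+1}\|^2<\infty$;
\item the whole sequence $\{\ba^k\}$ converges, and its limit is a critical point of $\Phi$.
\end{itemize}
\end{theorem}

\begin{remark}
The proof shows that $T(\ba^k)+KH(r_k)$ eventually decreases to $R$, where $K=C^{-1/2}+c^{-1/2}$. Hence $\|\ba^k-\ba^*\|\le KH(r_k)$ for large $k$, a bound of the type in \cite[Theorem~3]{fgp}. Once convergence is known, Eq.~\eqref{eq:step} applies to all large $k$, so also $\sum_k\|\ba^{k+1}-\ba^k\|\le K\sum_ks_k<\infty$.
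\end{remark}

\section{CS-MRI with Vanishing Descent Margins}
If the margins $C^k$ approach zero, Eq.~\eqref{eq:descent} no longer bounds the network step by a fixed multiple of $s_k$. This case lies outside the proof in \cite{liu2019}, and the frameworks \cite{abs,fgp,ochs} also require a uniform descent constant. The $\ell_p$ penalty makes up for the loss.

\begin{theorem}\label{thm:margin}
Both assertions of Theorem~\ref{thm:main} hold under Eq.~\eqref{eq:param} alone.
\end{theorem}

The additional argument uses a familiar feature of $\ell_p$ problems: nonzero entries stay away from zero, so small steps cannot remove them from the support \cite{cxy,blr,zeng}. The proof of Theorem~\ref{thm:main} does not depend on it.

\section{Conclusions}
The convergence of the deep CS-MRI iteration follows from one proximal estimate, one use of the K{\L} inequality at a single cluster point, and one monotone sequence. The result holds for every network, every selection of proximal points and both forms of the $\ell_p$ penalty.

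\section{Supplemental Materials}\label{sec:proofs}
We begin with the standard notions behind properties (1)--(3).
\begin{itemize}
\item Property (1) gives $f(\bx+\bd)\le f(\bx)+\langle\nabla f(\bx),\bd\rangle+\frac{L_f}{2}\|\bd\|^2$.
\item A vector $\bxi$ is a \emph{Fr\'echet subgradient} of $\Phi$ at $\bx$ if $\Phi(\bx+\bd)\ge\Phi(\bx)+\langle\bxi,\bd\rangle+o(\|\bd\|)$. As $\Phi$ is continuous, $\partial\Phi(\bx)$ consists of all limits of Fr\'echet subgradients at points tending to $\bx$. The point $\bx$ is \emph{critical} if $\mathbf 0\in\partial\Phi(\bx)$.
\item The \emph{K{\L} property} at a critical point $\ba^*$ provides $R,\delta>0$ and a continuous concave function $\varphi$ on $[0,\delta)$, of class $C^1$ on $(0,\delta)$, with $\varphi(0)=0$ and $\varphi'>0$, such that
\begin{equation}\label{eq:kl}
\varphi'\big(\Phi(\bx)-\Phi(\ba^*)\big)\,\|\bxi\|\ge1
\end{equation}
whenever $\|\bx-\ba^*\|<R$, $0<\Phi(\bx)-\Phi(\ba^*)<\delta$ and $\bxi\in\partial\Phi(\bx)$. Every proper lower semicontinuous function definable in an o-minimal structure has this property \cite{bdls,abrs}. This covers Eq.~\eqref{eq:model} for every $p$, since $\Phi$ is definable in the real exponential field, which is o-minimal \cite{wilkie}.
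\end{itemize}

\subsection{The Main Theorem}
\begin{proof}[Proof of Proposition~\ref{prop:descent}]
Let $\bz\in\prox_{\eta g}\big(\bx-\eta(\nabla f(\bx)+\be)\big)$ and $\bd=\bz-\bx$. Then $\bz$ minimizes
\[
m(\cdot)=g(\cdot)+\langle\nabla f(\bx)+\be,\;\cdot-\bx\rangle+\tfrac1{2\eta}\|\cdot-\bx\|^2,
\]
and property (1) gives
\begin{equation}\label{eq:prox}
\Phi(\bx)-\Phi(\bz)\ge\underbrace{m(\bx)-m(\bz)}_{\ge0}+\Big(\frac1{2\eta}-\frac{L_f}2\Big)\|\bd\|^2+\langle\be,\bd\rangle.
\end{equation}
An accepted candidate is the case $(\bx,\bz,\eta)=(\ba^k,\bw^{k+1},\eta_1)$ with
\[
\be=\nabla f(\bv^{k+1})-\nabla f(\ba^k)+(\rho-1/\eta_1)(\bv^{k+1}-\ba^k).
\]
By Eq.~\eqref{eq:test}, $\|\be\|\le(L_f+|\rho-1/\eta_1|)\varepsilon^k\|\bd\|$. Thus $\Phi(\ba^k)-\Phi(\bw^{k+1})\ge C^k\|\bw^{k+1}-\ba^k\|^2$, which is also true on rejection.

The prior module is the case $(\bx,\bz,\eta)=(\bw^{k+1},\ba^{k+1},\eta_2)$ with $\be=\mathbf0$. It lowers $\Phi$ by at least $c\|\bd\|^2$, and adding the two drops gives Eq.~\eqref{eq:descent}. Since $\Phi-m$ is smooth and $\bz$ minimizes $m$, the vector
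\[
\bxi^{k+1}=\nabla(\Phi-m)(\bz)=\nabla f(\bz)-\nabla f(\bx)-\bd/\eta_2
\]
is a Fr\'echet subgradient of $\Phi$ at $\bz$. Its norm is at most $(L_f+1/\eta_2)\|\bd\|\le bs_k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
The sequence $r_k$ is nonincreasing and, by continuity, has a subsequence tending to $0$. So $r_k\downarrow0$ and $s_k^2=r_k-r_{k+1}\to0$. Hence $\bxi^k\to\mathbf0$, and $\ba^*$ is critical. Take $R,\delta,\varphi$ from Eq.~\eqref{eq:kl} and define
\[
H(t)=2\sqrt t+4b\,\varphi(t/4).
\]
Both summands are increasing, so it suffices to bound $s_k$ by the drop of either one. Let $r_k<\delta$ and $\|\ba^{k+1}-\ba^*\|<R$. If $r_{k+1}\le r_k/4$, then
\[
s_k\le\sqrt{r_k}\le2\sqrt{r_k}-2\sqrt{r_{k+1}}.
\]
If $r_{k+1}>r_k/4$, then Eq.~\eqref{eq:kl} at $\ba^{k+1}$ and concavity give $1\le bs_k\varphi'(r_{k+1})\le bs_k\varphi'(r_k/4)$. Multiplying by $s_k$ and using concavity again,
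\[
s_k\le b\,\varphi'(r_k/4)(r_k-r_{k+1})\le4b\,\varphi(r_k/4)-4b\,\varphi(r_{k+1}/4).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Summing Eq.~\eqref{eq:descent} gives $c\sum_k\|\ba^{k+1}-\bw^{k+1}\|^2\le\Phi(\ba^0)$, the first assertion. The same equation gives $\|\ba^{k+1}-\ba^k\|\le Ks_k$ with $K=C^{-1/2}+c^{-1/2}$.

Let $T(\ba)=\max\{0,R-\|\ba-\ba^*\|\}$. For all large $k$,
\[
T(\ba^{k+1})-T(\ba^k)\le K\big(H(r_k)-H(r_{k+1})\big).
\]
Indeed, if $T(\ba^{k+1})=0$, the left side is nonpositive. Otherwise Eq.~\eqref{eq:step} applies, and the left side is at most $Ks_k$ because $T$ is $1$-Lipschitz.

Thus $T(\ba^k)+KH(r_k)$ is eventually nonincreasing. It tends to $R$ along a subsequence on which $\ba^k\to\ba^*$, so it tends to $R$. Since $H(r_k)\to0$, we get $T(\ba^k)\to R$. This says that $\ba^k$ converges to the critical point $\ba^*$.
\end{proof}

\subsection{The Extension to Vanishing Margins}
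\begin{proof}[Proof of Theorem~\ref{thm:margin}]
The two propositions and the first assertion did not use $C>0$, so only convergence remains. Let $S_k$ be the support of $\ba^k$. Below, $k$ is large and the constants in $O(\cdot)$ do not depend on $k$.

\smallskip\noindent\emph{Nonzero entries stay away from zero.}
For $i\in S_k$, the partial derivative $\nabla_i\Phi(\ba^k)$ exists and therefore equals $\xi_i^k=O(s_{k-1})$. Consequently
\[
|\nabla_ig(\ba^k)|=\lambda pq\Big(\sum_j|\alpha_j^k|^p\Big)^{q-1}|\alpha_i^k|^{p-1}
\]
is bounded. If $q=1$, or if $\mathbf0$ is not a cluster point, this yields a constant $\ell>0$ with $|\alpha^k_i|\ge\ell$ for all $i\in S_k$.

In the remaining case, $g$ is positively homogeneous of degree one and $\Phi(\ba^k)\to\Phi(\mathbf0)$. Euler's identity gives $\langle\bxi^k,\ba^k\rangle=\langle\nabla f(\ba^k),\ba^k\rangle+g(\ba^k)$. Expanding the quadratic $f$ about $\ba^k$, we find
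\[
\tfrac12\|\mathbf{PFA}\ba^k\|^2=\Phi(\mathbf0)-\Phi(\ba^k)+\langle\bxi^k,\ba^k\rangle\to0.
\]
Then $f(\ba^k)\to\Phi(\mathbf0)$, so $g(\ba^k)\to0$ and $\ba^k\to\mathbf0$. We may therefore assume that $\ell$ exists.

\smallskip\noindent\emph{Nonzero entries move little.}
Consider an accepted candidate, with $m,\bd,\be$ as in Eq.~\eqref{eq:prox}, and put $\kappa=1/(2\eta_1)-L_f/2$. Eq.~\eqref{eq:param} gives $\kappa>0$ and $\|\be\|\le\kappa\|\bd\|$. Hence $\|\be+\kappa\bd\|^2\le2\kappa(\kappa\|\bd\|^2+\langle\be,\bd\rangle)$, and Eq.~\eqref{eq:prox} yields
\begin{equation}\label{eq:slack}
\big(m(\ba^k)-\min m\big)+\frac{1}{2\kappa}\|\be+\kappa\bd\|^2\le s_k^2.
\end{equation}
Fix $i\in S_k$ and let $\mathbf1_i$ be the $i$-th unit vector. For $a\ge0$ and $q\in\{1,1/p\}$, the function $\tau\mapsto(a+\tau^p)^q$ is concave on $[0,\infty)$. So $t\mapsto g(\ba^k+t\mathbf1_i)$ is concave for $|t|\le\ell$, and on this interval
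\[
-s_k^2\le m(\ba^k+t\mathbf1_i)-m(\ba^k)\le t(\xi_i^k+e_i)+\frac{t^2}{2\eta_1}.
\]
It follows that $|\xi_i^k+e_i|\le s_k^2/t+t/(2\eta_1)$ for $0<t\le\ell$. Letting $t\downarrow s_k$ gives $\xi_i^k+e_i=O(s_k)$. Together with Eq.~\eqref{eq:slack},
\[
\kappa d_i=(e_i+\kappa d_i)-(\xi_i^k+e_i)+\xi_i^k=O(s_{k-1}+s_k).
\]
A rejected candidate causes no move, and $\|\ba^{k+1}-\bw^{k+1}\|=O(s_k)$. In all cases, then,
\[
\alpha_i^{k+1}-\alpha_i^k=O(s_{k-1}+s_k)\qquad(i\in S_k).
\]

\smallskip\noindent\emph{The tent argument.}
These moves are eventually smaller than $\ell$, so $S_k\subseteq S_{k+1}$ and the support becomes constant. Hence $\|\ba^{k+1}-\ba^k\|\le K'(s_{k-1}+s_k)\to0$ for some constant $K'$. Define
\[
V_k=\max\{0,\,R/2-\|\ba^k-\ba^*\|\}+K'\big(H(r_{k-1})+H(r_k)\big).
\]
If $\|\ba^{k+1}-\ba^*\|\ge R/2$, then clearly $V_{k+1}\le V_k$. Otherwise both $\ba^k$ and $\ba^{k+1}$ are at distance less than $R$ from $\ba^*$. Eq.~\eqref{eq:step} then gives $s_{k-1}+s_k\le H(r_{k-1})-H(r_{k+1})$, and again $V_{k+1}\le V_k$. As before, $V_k\to R/2$, so $\ba^k\to\ba^*$.
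\end{proof}

\section{The Two Acceptance Tests}\label{sec:test}
Suppose that Eq.~\eqref{eq:test} is replaced by
$\|\bv^{k+1}-\bbeta^{k+1}\|\le\varepsilon^k\|\ba^k-\bbeta^{k+1}\|$,
as in Eq.~(8) of \cite{liu2019}. Any candidate with $\bbeta^{k+1}=\bv^{k+1}$ is then accepted, and both assertions of the theorem can fail. Take $\mathbf{PFA}=\mathbf I$, $p=1/2$, $\rho=L_f=1$ and $\eta_1=\eta_2=\varepsilon^k=0.1$, so that $c=4.5$ and $C^k=3.5$. We use the following case of the three-term arithmetic--geometric mean inequality:
\begin{equation}\label{eq:amgm}
\tfrac12t^2+0.16\sqrt t\ge3(0.0032)^{1/3}\,t\ge0.44\,t\qquad(t\ge0).
\end{equation}

\noindent\textbf{The case $q=1/p$:}
Let $N=2$, $\lambda=1$ and $\by=(3,3)$. For $z_1\ge1.1$ and $0<z_2\le0.41$, the only point of $\prox_{0.1g}(\bz)$ is $(z_1-0.1,0)$. To see this, note that minimizers are nonnegative. At $\bx\ge\mathbf0$, the proximal objective exceeds its value at the stated point by
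\[
\tfrac12(x_1-z_1+0.1)^2+\tfrac12x_2^2-(z_2-0.1)x_2+0.2\sqrt{x_1x_2}.
\]
If $x_1\le0.64$, this is at least $\frac12(0.36^2-0.31^2)>0$. If $x_1>0.64$, the last three terms sum to at least $0.13x_2$ by Eq.~\eqref{eq:amgm}. This proves the claim.

Now let $\ba^k=(0,1.1)$ and let the network return $\bv^{k+1}=(1,0)$. The proximal argument in Eq.~\eqref{eq:beta} is $(1.1,0.41)$, so $\bbeta^{k+1}=\bv^{k+1}$ is accepted. The argument in Eq.~\eqref{eq:prior} is $(1.2,0.3)$, so $\ba^{k+1}=(1.1,0)$. Repeating with the coordinates exchanged gives a cycle of period two, along which $\|\ba^{k+1}-\bw^{k+1}\|=0.1$.

\medskip\noindent\textbf{The case $q=1$:}
Let $N=1$, $\lambda=2$ and $y=3$. By Eq.~\eqref{eq:amgm}, the proximal point of $z\in(0,0.42]$ is $0$. For $z=1.1$ and $z=1.2$ it is the larger root of $x+0.1/\sqrt x=z$, namely $1$ and some $a\in(1.1,1.2)$. From $\alpha^k=0$, the output $v^{k+1}=1$ gives $\beta^{k+1}=1$ and $\alpha^{k+1}=a$. From there, $v^{k+2}=0$ gives the proximal argument $0.1(3+a)<0.42$, so $\beta^{k+2}=0$ and $\alpha^{k+2}=0$. This cycle also violates both assertions.

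\end{document}
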